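# An algorithm with tight worst-case complexity for pebble motion on every tree with enough holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *pebble motion on trees* (PMT) problem, $k$ labeled pebbles must be brought, one move at a time, to given vertices of an $n$-vertex tree. We consider trees other than paths, under the usual assumption that there are enough empty vertices for every instance to be solvable. We give a polynomial-time procedure whose solutions have length $O(W+\Phi)$. Here $W$ is the sum of the $k$ largest distances from a centroid, and $\Phi$ is an explicit sum over the paths with $n-k$ vertices. For every such tree and every such $k$, some instance needs $\Omega(W+\Phi)$ moves. It follows that $O(kD\log c)$ moves always suffice, where $D$ is the diameter and $c$ is essentially the maximum corridor length. It also follows that some trees need $\Theta(n^2\log n)$ moves, as conjectured by Nakamigawa and Sakuma.

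## 1 Introduction

In Multi-Agent Path Finding, several agents share a graph and must reach their destinations without colliding. When the graph is a tree and the agents, called pebbles, move one at a time, this is the PMT problem. Its feasibility can be tested in linear time (Auletta et al., 1999), and its unlabeled version can be solved optimally (Calvi et al., 2026). Finding a shortest labeled solution is NP-hard (Geft, 2026). It is therefore natural to ask how long solutions must be in the worst case.

Kornhauser and coauthors (1984) proved that $O(n^3)$ moves suffice. Ardizzoni and coauthors (2024) refined this to $O(knc+n^2)$, where $c$ is the corridor parameter recalled in Section 2.2. The best earlier bound we know is due to Nakamigawa and Sakuma (2025, Theorem 2). In our notation it reads

$$O\big(kD+\min\{ckD,\ k^2\log(1+\min\{k,c\})\}\big). \tag{1}$$

The best lower bound they report for trees is $\Omega(n^2)$, and their Conjecture 1 is that some instances need $\Theta(n^2\log n)$ moves. These results leave open the order of the worst case on a given tree. We determine it, under the same assumption on the number of empty vertices.

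**Statement of contribution.** Let $T$ be a tree other than a path, and let $n-k\ge c$. The quantities $W$ and $\Phi$ are defined in Section 2.1.

1. In Sections 3–5, we solve every instance with $O(W+\Phi)$ moves (Theorem 5.5).
2. In Section 6, we show that some instance with the same $T$ and $k$ needs $\Omega(W+\Phi)$ moves (Theorem 6.2).
3. In Section 7, we deduce that the term $ckD$ in (1) can be replaced by $kD\log c$. We exhibit trees on which (1) is too large by a factor of order $\sqrt n$, and we prove the conjecture.

Several ideas come from earlier work. Exchanging pebbles at a junction and undoing the preparation is classical (Kornhauser et al., 1984). Nakamigawa and Sakuma combine a local routine with a moving region of holes, and they present pebbles at a fixed place before reversing the plan. We use both ideas. Our queues are inspired by buffer trees (Arge, 2003) and lazy funnels (Brodal & Fagerberg, 2002), and are maintained on the geometric schedule of Hennie and Stearns (1966). We also use heavy paths (Sleator & Tarjan, 1983) and the decomposition of Calderón and Zygmund (1952). The lower bound uses a one-dimensional analogue of the ball-growing method of Sandier (1998) and Jerrard (1999).

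## 2 Problem Definition

Let $T=(V,E)$ have $n$ vertices and diameter $D$. A *configuration* places $k\ge1$ labeled pebbles on distinct vertices. The other $h=n-k$ vertices are *holes*. A *move* takes a pebble to an adjacent hole, and a *plan* is a sequence of moves. Every plan $f$ has a reverse $f^{-1}$ of the same length.

**Definition 2.1 (PMT problem).** Given two configurations, find a plan leading from the first to the second. We write $\mathrm{OPT}(T,k)$ for the largest length of a shortest such plan, over all pairs of configurations.

### 2.1 Notation

Logarithms have base 2, $\log^+x=\max\{0,\log x\}$, and all implicit constants are absolute. Subtrees are identified with their vertex sets.

A *centroid* of a tree $U$ is a vertex whose removal leaves components of size at most $|U|/2$. It minimizes the sum of the distances to the vertices of $U$, and we call this minimum $\Sigma(U)$. The *excess* $\mathrm{ex}(U)$ is the number of vertices outside a longest path of $U$. A vertex outside a path *hangs from* the vertex of the path closest to it.

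Fix a centroid $o$ of $T$. Then $W$ is the sum of the $k$ largest distances $d(o,v)$, $v\in V$.

A *window* is a path $Q$ of $T$ with exactly $h$ vertices. Let $a(Q)$ and $a'(Q)$ count the vertices hanging from its two ends, and let $b(Q)$ count those hanging from its interior. Set

$$\mu(Q)=\min\{a(Q),a'(Q)\},\qquad \lambda(Q)=\log^+\frac{\min\{h,\mu(Q)\}}{b(Q)},\qquad \Phi=\sum_Q\mu(Q)\lambda(Q),$$

with $\lambda(Q)=0$ if $\mu(Q)=0$. Informally, $W$ pays for travel, and $\Phi$ pays for overtaking where side branches are scarce.

### 2.2 Assumptions

A *junction* is a vertex of degree at least three. A *corridor* is a maximal path whose interior vertices have degree two. Let $c_1$ be the largest length of a corridor, and $c_2$ the largest length of a corridor between two junctions (zero if there is none). We assume that $T$ is not a path and, as in Ardizzoni et al. (2024), that

$$h\ge c:=\max\{c_1+1,\ c_2+2\}. \tag{2}$$

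This is the condition under which all instances are solvable (Kornhauser et al., 1984).

**Observation 2.2.** If $\mu(Q)\ge1$, then $b(Q)\ge1$.

Indeed, a window with $b(Q)=0$ lies in a corridor of length at least $h-1$. By (2), it is the whole corridor and ends at a leaf.

Up to Proposition 5.4, we use only this observation and $h\ge2$. Those results therefore also apply, with $\Phi=0$, to any tree with at least two holes and no window.

### 2.3 Basic plans

We say that a set of pebbles can be *sorted* with $K$ moves if every permutation of their positions is realized by a plan of length at most $K$ that returns all other pebbles to their places.

1. **Unlabeled motion** (see Călinescu et al., 2008). Let the pebbles of a subtree $U$ occupy $S$, and let $\sigma:S\to S'\subseteq U$ be a bijection. They can be brought onto $S'$, in some order, with at most $\sum_v d(v,\sigma(v))$ moves inside $U$. By the triangle inequality, we may assume that $\sigma$ fixes $S\cap S'$. For each other $v$, move the last pebble of the path from $v$ to $\sigma(v)$ onto $\sigma(v)$, the previous one onto the vacated vertex, and so on.
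2. **Conjugation.** If a set of pebbles can be sorted with $K$ moves after a plan $f$, it can be sorted with $K+2|f|$ moves before it: apply $f$, sort, and apply $f^{-1}$. Up to two unlabeled motions, solving PMT thus amounts to sorting in one convenient configuration.
3. **Dummy pebbles.** Surplus holes may be treated as pebbles whose moves are omitted.
4. **Overlapping sorts.** Let $S_1,S_2$ be sets of occupied positions with $|S_1\cap S_2|\ge|S_2\setminus S_1|$. Then $S_1\cup S_2$ is sorted by sorting $S_1$, $S_2$ and $S_1$ again. The first sort brings into $S_2$ all pebbles destined for $S_2\setminus S_1$.

We also use two elementary facts. Every permutation is a product of two involutions. For $2\le q\le\ell$, every permutation of $\ell$ consecutive positions is a product of $O(\ell^2/q^2)$ permutations of $q$ consecutive positions.

## 3 Sorting with spare vertices

In this section all moves take place inside the tree named in each statement.

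### 3.1 Trees with large excess

A *side* of a vertex $z$ is a set $Y\not\ni z$ such that $Y\cup\{z\}$ is connected.

**Proposition 3.1.** *Let a tree consist of $z$ and three disjoint sides with $q$ vertices each. If it holds $q$ pebbles, they can be sorted with $O(q^2)$ moves.*

*Proof.* Number each side by increasing distance from $z$, and start with side 1 full. Let $q_1=\lfloor q/2\rfloor$ and $q_2=q-q_1$. Take the pebbles out, nearest first. Stack those destined for the last $q_1$ vertices at the far end of side 2, and the others at the far end of side 3.

Bring the first group onto the first $q_1$ vertices of side 1. Sort it recursively within the first $q_1$ vertices of the three sides, choosing the order so that an unlabeled motion then takes each pebble to its target. Treat the second group likewise. The cost satisfies $C(q)\le C(q_1)+C(q_2)+O(q^2)$. ∎

**Proposition 3.2.** *If a tree $U$ of diameter $\delta$ holds $q\le\mathrm{ex}(U)/6$ pebbles, they can be sorted with $O(q\delta)$ moves.*

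*Proof.* Root $U$ at a centroid. Mark the edges from the root to its two largest child subtrees, and from every other non-leaf vertex to its largest one. The subtree below an unmarked edge is *light*. Its parent vertex has two further branches, each at least as large.

Let $b\ge6q$ count the vertices outside the marked path through the root. A light subtree inside another has less than half its size. Hence those with size in $(2^j4\delta,2^{j+1}4\delta]$ are disjoint, and at most $b/(2\delta)$ light subtrees have size above $4\delta$. The marked path from the top of each has at most $\delta$ vertices. Therefore the maximal light subtrees of size at most $4\delta$, called *buckets*, cover at least $b/2\ge3q$ vertices.

If a bucket has at least $q$ vertices, then $q\le4\delta$, and we apply Proposition 3.1 at its parent. Otherwise, divide the buckets into two groups of at least $q$ vertices each. Fix a reference configuration in the second group that occupies the shallowest vertices of each bucket it uses.

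Any configuration reaches the reference one as follows. Move all pebbles into the first group. Transfer them, shallowest first, to their assigned buckets, filling the assigned vertices from below. Then sort each bucket by Proposition 3.1. For a bucket with $\beta$ pebbles, an unlabeled motion outside the bucket first empties its parent and two sides of size $\beta$. There are at least $4q$ holes available for this. The bucket costs $O(\beta\delta+\beta^2)=O(\beta\delta)$. ∎

### 3.2 Paths with small side branches

Let $I$ be an interval of $\ell=2^j$ vertices of a path, and let $w(I)\ge1$ vertices hang from it. Let $I^*$ be $I$ extended by $3\ell$ path vertices in each direction. Suppose that $I^*$ holds a group $B$ of $\ell$ pebbles and, on its right, a group $A$ of $\ell$ pebbles, and that the hanging vertices are empty. The following procedure puts $A$ to the left of $B$, without regard to the order within the groups.

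*Crossing procedure*

1. If $w(I)\ge\ell/4$, park up to $\lceil\ell/4\rceil$ pebbles of $A$ on the hanging vertices nearest to $I$. Slide $B$ past them, release them to the left, and slide $B$ back. Stop after at most four such rounds.
2. Otherwise, let $\eta=w(I)/\ell$. Choose subintervals $J$ of $I$, of power-of-two lengths, with $w(J)\ge4\eta|J|$ and with the sets $J^*$ disjoint. Their total length $t$ must be a power of two with $t\ge\ell/240$.
3. Repeat the following round $\ell/t$ times.
   - Put $B$ and the pebbles already crossed at the left end of $I^*$. Put $|J|$ new pebbles of $A$ at the right end of each $J^*$, and the rest of $A$ at the right end of $I^*$.
   - Send the pebbles of $B$ rightwards one at a time. Each stops in the next $J^*$ it meets or, after the last one, next to the rest of $A$.
   - Whenever $|J|$ of them have gathered in $J^*$, call the procedure on $J$. Send them onwards by the same rule, and slide the pebbles of $A$ back to the right end of $J^*$.

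To carry out Step 2, take the maximal dyadic subintervals with $w(J)\ge4\eta|J|$. Since $4\eta<1$, they carry all of $w(I)$. By maximality $w(J)<8\eta|J|$, so their total length lies between $\ell/8$ and $\ell/4$.

Select them greedily by decreasing length, keeping the sets $J^*$ disjoint. A rejected interval lies within distance $7|J|$ of a selected $J$, so the selected length is at least $\ell/120$. The largest power of two not exceeding it is one of the partial sums, and we take it as $t$. The sets $J^*$ leave at least $2\ell$ vertices free at each end of $I^*$, so Step 3 is feasible.

**Proposition 3.3.** *Let a tree with $N$ vertices hold $q$ pebbles. Suppose that $w\ge1$ vertices hang from vertices of a path $P$ that are at distance at least $8q$ from both ends of $P$. Then the pebbles can be sorted with $O(qN+q^2\log^+(q/w))$ moves.*

*Proof.* Apart from recursive calls, a round costs $O(\ell^2)$. If each call on $J$ costs at most $g|J|^2$, all calls together cost at most
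$$\frac{\ell}{t}\sum_J\frac{\ell}{|J|}\,g|J|^2=g\ell^2 .$$
The density at least quadruples at each level of the recursion. Hence a crossing costs $O(\ell^2\Lambda)$, where $\Lambda=\log(2+\ell/w(I))$. Dummy pebbles allow smaller groups.

Now let at most $\ell$ pebbles on $I^*$ be colored red and blue. Let $I'$ be the half of $I$ with more hanging vertices, so that its value of $\Lambda$ is no larger. Pebbles not being processed can wait at the ends of $I^*$, outside $(I')^*$.

To put the red pebbles on the left, do so recursively on $I'$ for each half of the sequence. Then cross, on $I'$, the blue part of the first half with the red part of the second. To sort, separate in this way the two halves of the desired order, and recurse on $I'$. Both costs satisfy $C(\ell)\le2C(\ell/2)+O(\ell^2\Lambda)$, so both are $O(\ell^2\Lambda)$.

Finally, take $\ell\in[q,2q)$. By averaging, some $I$ with $I^*\subseteq P$ has $w(I)\ge w\ell/(2N)$. Then $\Lambda\le\log^+(q/w)+\log(4N/q)$, and bringing the pebbles to $I^*$ costs $O(qN)$. ∎

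## 4 Local PMT problem

Set $\varepsilon=10^{-4}$.

**Definition 4.1 (Local PMT problem).** A subtree $U$ of $T$ contains all $h$ holes and $m\le\max\{2,\varepsilon h\}$ pebbles. Bring these pebbles to prescribed vertices of $U$. Other pebbles may move, but must return to their places.

Up to $O(m\operatorname{diam}U)$ moves, it suffices to sort. We distinguish three cases.

**Case A: $m\le2$.** Only $m=2$ needs an argument. If $U$ is not a path, it contains a star with three leaves, where two pebbles are exchanged in six moves. Otherwise, by Observation 2.2, $U$ contains a junction $z$ of $T$ at distance at least two from its ends. While one pebble waits at an end, the other can be exchanged with the pebble on a neighbor of $z$ outside $U$. Three such exchanges suffice. The cost is $O(\operatorname{diam}U)$.

**Case B: $\mathrm{ex}(U)\ge6m$.** Proposition 3.2 applies.

**Case C: $3\le m\le\varepsilon h$ and $\mathrm{ex}(U)<6m$.** This case is treated in Sections 4.1–4.3.

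### 4.1 Ranks

A longest path $P$ of $U$ has more than $h-5m$ vertices. Deleting a middle edge of $P$ splits $T$ into a left and a right tree, rooted at the ends of that edge. In each, consider the vertices off $P$ that are no deeper than the end of $P$. Add to $U$ the $m$ shallowest of them, or all if there are fewer. The enlarged tree $L\cup R$ has $M\le3m$ pebbles and fewer than $8m$ vertices off $P$. We sort all $M$ pebbles.

List $L$ as $u_1,u_2,\dots$ by decreasing depth, with the vertex of $P$ last at each depth. Let
$$L_i=L\setminus\{u_1,\dots,u_i\},\qquad \alpha_i=|L_i\setminus P|.$$
Define $v_j$, $R_j$ and $\gamma_j$ in the same way on the right. Note that $0\le\alpha_i-\alpha_{i+1}\le1$, and that $|P\cap L_i|\ge4900m$ for $i\le M$. The enlargement guarantees the following property, and its mirror image.

(∗) If $\alpha_i<m$, then $L_i$ contains every vertex of the left tree whose depth is less than the height of $L_i$.

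In the configuration with *split* $s$, the pebble of *rank* $x$ is on $u_x$ if $x\le s$, and on $v_{M+1-x}$ otherwise. Changing the split by one takes $O(h)$ moves and preserves the ranks. If $i\le s\le j$, the subtree $U_{i,j}=L_i\cup R_{M-j}$ contains all holes and exactly the ranks in $(i,j]$. Both halves of $P\cap U_{i,j}$ have more than $8m$ vertices, so it is a longest path of $U_{i,j}$.

For $0<x<M$, set
$$e(x)=\alpha_{x-1}+\gamma_{M-x-1}.$$
Then $e(x)\ge1$. Otherwise $U_{x-1,x+1}$ would be a path with $h+2$ vertices, and by (∗) its middle $h$ vertices would contradict Observation 2.2.

**Observation 4.2.** Let a subtree $U'\subseteq L_i\cup R$ contain $u_{i+1},\dots,u_{i+14q}$, hold $q$ pebbles, and have $P\cap U'$ as a longest path. Suppose that at least $w\ge1$ vertices of $U'\cap L_{i+14q}$ hang from this path at distance at least $8q$ from its right end. Then the pebbles can be sorted with $O(q|U'|+q^2\log^+(q/w))$ moves.

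Indeed, if $|U'\setminus P|\ge6q$, we use Proposition 3.2. Otherwise, at least $8q$ of $u_{i+1},\dots,u_{i+14q}$ lie on $P$. The $w$ vertices then also hang at distance at least $8q$ from the left end, and Proposition 3.3 applies.

### 4.2 Sorting an interval of ranks

Let $K=(i_0,j_0]$ consist of $\ell\ge2$ ranks. By monotonicity, we can choose a split $s\in[i_0,j_0]$ such that
$$e(x)\le2\alpha_{x-1}\quad(i_0<x<s),\qquad e(x)\le2\gamma_{M-x-1}\quad(s<x<j_0).$$

For a power of two $r<2\ell$, let $Z_r=K\cap(s-2r,s+2r]$. For $r\ge128$, call the left side *open* if $s-r>i_0$. An open left side is *far* if $\alpha_{s+56r}>\alpha_{s-r/4}/2$. The definitions on the right are symmetric. The next procedure realizes an involution that moves at most $r$ pebbles, all in $Z_r$.

*Exchange procedure at level $r$*

1. If $r\le64$, use $O(1)$ exchanges of consecutive ranks, each by Case A, and stop.
2. If an open side is far, sort $Z_r$ directly and stop.
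3. Otherwise, split the involution into two that move at most $r/2$ pebbles each. For each of them:
   - If the left side is open, permute $K\cap(s-2r,s-r/2]$ so that the affected pebbles of this interval come into $(s-r,s-r/2]$. Proceed symmetrically on the right.
   - Call level $r/2$, and undo the two permutations.

**Proposition 4.3.** *From any split in $[i_0,j_0]$, the interval $K$ can be sorted with*
$$O\Big(\ell h+\ell\sum_{i_0<x<j_0}\log^+\frac{\ell}{e(x)}\Big)$$
*moves.*

*Proof.* Let $C(r)$ be the cost of level $r$. Step 1 costs $O(h)$. For $r\ge128$, let $g(r)$ be $r$ plus the sum of $\log^+(\ell/e(x))$ over the $x\in(i_0,j_0)$ with $r/8\le|x-s|<r/4$.

Suppose that the left side is open, and let $w=\alpha_{s-r/4}$. The $r/8$ values $x\in(s-r/4,s-r/8]$ satisfy $1\le e(x)\le2w$. Hence $w\ge1$ and
$$r^2+r^2\log^+(r/w)=O(r\,g(r)). \tag{3}$$

*Step 2.* Say the left side is far, and write $Z_r=(i,j]$ and $q=j-i$. Then $i+14q\le s+56r$, so $\alpha_{i+14q}>w/2$. Observation 4.2 for $U_{i,j}$, together with (3), gives $C(r)=O(rh+r\,g(r))$.

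*Step 3.* The left permutation is a product of $O(1)$ permutations of intervals $(i,i+q]\subseteq K\cap(s-2r,s-r/2]$ with $q=r/64$. Fix one, and note that $i+14q\le s-r/4$. The side is not far, so at least $w/2$ vertices of $L_{s-r/4}\setminus L_{s+56r}$ lie off $P$. Thus $w\le114r$ and $\alpha_i\le116r$.

Let $U'$ consist of the $400r+1$ leftmost vertices of $P\cap L_i$ and of the vertices of $L_i$ hanging within distance $174r$ of the left end. The vertices $u_{i+1},\dots,u_{s+56r}$ lie within $58r$ levels of the bottom, and each branch off $P$ has at most $116r$ vertices. So they all belong to $U'$. A path of $U'$ whose depth is not monotone has length at most $348r$. Hence $P\cap U'$ is a longest path.

An unlabeled motion in $L_{i+q}$, of length $O(r^2)$, moves the ranks $(i+q,s]$ onto $P$ just to the right of $U'$. There is room because $r<6m$. Observation 4.2 now applies, with $|U'|=O(r)$ and at least $w/2$ hanging vertices. By (3),
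$$C(r)\le2C(r/2)+O(r\,g(r)).$$

In all cases, $C(r)/r=O(h+\sum_{r'\le r}g(r'))$, where $r'$ ranges over powers of two. The ranges of $x$ for different $r'$ are disjoint. Taking $r\in[\ell,2\ell)$ and two involutions proves the claim. ∎

### 4.3 Length complexity

**Proposition 4.4.** *The local PMT problem can be solved with*
$$O\Big(m\operatorname{diam}U+\sum_{Q\subseteq U}\min\{m,\mu(Q)\}\,\lambda(Q)\Big)$$
*moves, where $\mu$ and $\lambda$ are computed in $T$.*

*Proof.* Only Case C remains, and there $h=O(\operatorname{diam}U)$. If $M<16$, Proposition 4.3 suffices. Otherwise, take a power of two $r\in(M/8,M/4]$, and write $\bar x=\min\{x,M-x\}$.

By overlapping sorts, $(0,2t]$ is sorted with two sorts of $(t/2,2t]$ and one of $(0,t]$. Apply this recursively to $(0,r]$, and symmetrically to $(M-r,M]$. Then combine both with $(r/2,M-r/2]$.

Each rank takes part in $O(1)$ of these sorts. An interval in use has length $O(\bar x)$ for each $x$ inside it. The changes of split cost $O(Mh)$ in total. By Proposition 4.3, the cost is
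$$O\Big(mh+\sum_x\bar x\log^+\frac{\bar x}{e(x)}\Big). \tag{4}$$

For $\beta=1,2,4,\dots$, let $X_\beta=\{x:e(x)\le\beta\le\bar x/16\}$. The sum in (4) is at most $5M^2+\sum_\beta\sum_{x\in X_\beta}\bar x$. Fix a nonempty $X_\beta$, with extremes $x_1\le x_2$. Then $\beta\le M/32<m$.

The tree $U'=U_{x_1-1,x_2+1}$ has at most $\beta$ vertices off $P$ on each side. Remove $\beta+1$ vertices from each end of $P\cap U'$. The remaining path $P'$ has at least $h+x_2-x_1-4\beta$ vertices.

Consider a branch of $T$ hanging from the interior of $P'$. By (∗), its $\beta+1$ shallowest vertices (or all, if fewer) belong to $U'$. So it has at most $\beta$ vertices and lies in $U'$. Every window in $P'$ therefore has $b(Q)\le2\beta$.

For $x_1\le x\le x_2-4\beta$, let $Q_x$ be the window starting at vertex number $x-x_1+1$ of $P'$. At least $x$ vertices hang from its left end, and at least $M-x-3\beta$ from its right end. Since $\bar x\ge16\beta$, we get $\mu(Q_x)\ge\bar x/2\ge8\beta$. In particular, $\bar x\le2\min\{m,\mu(Q_x)\}$.

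A window $Q$ is used only when $b(Q)/2\le\beta\le\min\{h,\mu(Q)\}/8$, which allows at most $\lambda(Q)$ values of $\beta$. The last $4\beta$ values of $x$ contribute at most $4\beta M$, and these terms sum to $O(M^2)$. ∎

### 4.4 Carrying pebbles

**Proposition 4.5.** *Let $U$ contain all holes and $q$ pebbles, where $q$ is even and $2\le q\le\max\{2,\varepsilon h\}$. Up to $q/2+1$ marked pebbles, lying on a walk of length $\ell$ that starts in $U$, can be sorted by solving $O(1+\ell/q)$ local problems with $q$ pebbles each.*

*Proof.* Cut the walk into pieces of $q/2$ steps. Add the next piece to $U$, and delete successive leaves outside the piece until the size is $h+q$ again. At most $q/2$ vertices are deleted. Unless $U$ already holds all marked pebbles, it holds at least $q/2$ unmarked ones. So one local problem, solved beforehand, fills the deleted vertices with unmarked pebbles. Once $U$ holds all marked pebbles, sort them and reverse the preparation. ∎

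## 5 Pebble motion on trees

We first rearrange a subtree $T'$ that has $N$ vertices and contains all holes, allowing $O(hN)$ extra moves. We remove this term in Section 5.3.

### 5.1 Blocks and queues

In Sections 5.1 and 5.2, assume $h\ge18/\varepsilon$ and $N>100h$. Let $Y$ be a union of components of $T'-\rho$, for some vertex $\rho$, with $N/10\le|Y|\le N/4$. Let the holes be the $h$ vertices of $Y$ closest to $\rho$. We sort the pebbles of the full tree $A=T'\setminus Y$, rooted at $\rho$.

Let $\tau$ be the largest even integer not above $\varepsilon h/9$. Set $\theta=4\tau$ and $J=\lceil h/\theta\rceil=O(1)$.

The first $\theta$ vertices of $A$ in breadth-first order form the root *block*. Each remaining component is divided recursively, and a component with at most $\theta$ vertices is a single *terminal* block. The other blocks are *inner*. For a block $B$, let $H_B$ be its number of depth levels, and $s(B)$ the size of the subtree rooted at its top vertex. A *top set* is a connected subset of a block containing its top vertex.

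For an inner block $B$, list $B$, its parent block, and so on up to the root block, and finally $Y$. Order each part by distance from the top of $B$, with fixed tie-breaking. Let $G_B$ consist of the first $h+\theta$ listed vertices, and $G_B^-$ of the first $h$. Both are connected, and $G_C=C\cup G_B^-$ for each inner child $C$. Define
$$\Delta_B=\operatorname{diam}G_B,\qquad \phi_B=\sum_Q\min\{\theta,\mu(Q)\}\lambda(Q),$$
where the sum is over the windows contained in the union of $G_B$ and the children of $B$.

Color each inner block with four colors, $\tau$ vertices each, and color terminal blocks arbitrarily. Splitting by pairs of colors, we need only realize involutions that move at most $2\tau$ pebbles of each inner block. Fix one, and list the pebbles it moves so that partners are consecutive. Call these pebbles *live*.

Each block has a *content* of $|B|$ pebbles, which lies on $B$ except while $B$ is being refilled. Part of the content is the *queue*, initially empty. The queue always consists of the earliest live pebbles of $B$ and its descendant blocks. To *set up* a queue is to place it, in list order, on the first vertices of its block in preorder.

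The following procedure is called when $G_B$ contains all holes and the content of $B$, and the queue of $B$ has fewer than $\tau$ pebbles.

*Refill procedure for $B$*

1. Move the content of $B$ to $G_B\setminus G_B^-$, so that $G_B^-$ is empty.
2. Select the $\tau$ earliest live pebbles of $B$ and its descendants that are not in the queue of $B$, or all if there are fewer. Let $p_C$ of them belong to the child $C$ or its descendants. For each $C$ with $p_C\ge1$:
   - If $C$ is inner and its queue has fewer than $p_C$ pebbles, refill $C$.
   - If $C$ is terminal and is met for the first time, set up a queue of all its live pebbles.
3. Exchange the first $p_C$ pebbles of each child's queue with non-live pebbles of the content of $B$. Append all selected pebbles to the queue of $B$.
4. Compact each child $C$ with $p_C\ge1$. Suppose that $t$ pebbles had left its queue between the last set-up and Step 3. Let $r$ be the largest power of two that is at most $H_C$ and divides an integer in $(t,t+p_C]$. Move the first $3r$ pebbles of the queue (or all), in order, to the first preorder positions.
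5. Return the content of $B$ to $B$, and set up its queue.

Step 3 is possible because the content has at least $4\tau-2\tau-\tau$ non-live pebbles. Step 4 displaces only non-live pebbles, and never moves a queue pebble to a later position.

*Buffer procedure*

1. Refill the root block, and declare the pebbles of its queue non-live. Repeat until no live pebble remains. Call the resulting plan $f$.
2. Execute $f$, but after each refill of the root, exchange the partners in its queue by one local problem.
3. Execute $f^{-1}$.

Since $\tau$ is even, partners reach the root queue together. The inserted exchanges only interchange labels, so the procedure realizes the involution.

### 5.2 Length complexity of the Buffer procedure

**Proposition 5.1.** *Before Step 3, the first $j$ pebbles of the queue of a child $C$ lie in a top set of size at most $5j$. A compaction with parameter $r$ permutes a top set of size $O(r)$. The sum of $r^2$ over all compactions of $C$ is $O(s(C)H_C)$.*

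*Proof.* Queue pebbles moved by a compaction since the last set-up lie in the first $3H_C$ positions. The others occupy consecutive preorder positions, and such an interval becomes a top set when the ancestors of its first vertex are added. So the first $j$ pebbles always lie in a top set of size at most
$$j+4H_C. \tag{5}$$

Let $r\le j$ be the least power of two with $2r\ge j$. If $r>H_C$, the first claim follows from (5). Otherwise, consider the last set-up, or the last compaction at which the count of removals reached or passed a multiple of $r$, whichever is later. It left the next $3r$ pebbles in the first $3r$ positions. Fewer than $r$ pebbles have left since then, so the first $j$ are still in those positions.

Consider a compaction with parameter $r$. If $2r>H_C$, use (5). Otherwise $p_C<2r$, so the pebbles concerned were among the first $5r$ before Step 3, and the first claim applies.

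Finally, $t$ removals after a set-up contribute at most $\sum_{r\le H_C}\lfloor t/r\rfloor r^2\le2tH_C$. There are at most $s(C)$ removals in all. ∎

**Proposition 5.2.** *During Steps 2–4, let $F_C$ be top sets of at most $\tau$ children of $B$.*

*(a) If $\sum|F_C|\le5\tau$, their pebbles and the content of $B$ can be sorted together with $O(\theta\Delta_B+\phi_B+\sum|F_C|\min\{|F_C|,H_C\})$ moves.*

*(b) The sets $F_C$ can be sorted separately with $O(\theta\Delta_B+\phi_B+\sum|F_C|^2)$ moves in total.*

*Proof.* (a) There are at most $9\tau\le\varepsilon h$ pebbles. If $\mathrm{ex}(G_B)\ge54\tau$, bring them into $G_B$ by an unlabeled motion and apply Proposition 3.2. Otherwise $\Delta_B\ge h/2$, and we apply Proposition 4.4 to $G_B\cup\bigcup F_C$.

(b) Order the children by $s(C)$, breaking ties arbitrarily. Treat the largest by (a). For any other $C$, walk up from its top to the first vertex $z$ that is an ancestor of a larger child, and let $\ell_C$ be the length of this walk. The walks are edge-disjoint. Hence $\sum\ell_C\le\theta+\tau$ and $\sum\ell_C^2=O(\theta\Delta_B)$.

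Let $r=|F_C|\le\theta$. The vertex $z$ has a side of $r$ vertices towards the larger child. It also has an empty side of $2r$ vertices of $G_B^-$ that are not its descendants. Move the pebbles of the former into the far half of the latter, and bring the pebbles of $F_C$ onto a side of $r$ vertices towards $C$. Proposition 3.1 now applies. The cost is $O(r^2+r\ell_C)=O(r^2+\ell_C^2)$. ∎

**Proposition 5.3.** *The pebbles of $A$ can be sorted with $O(\sum_{v\in A}d(\rho,v)+hN+\Phi)$ moves.*

*Proof.* An inner block $B$ is refilled $O(s(B)/\theta)$ times. Steps 1 and 5, and the exchanges at the root, are local problems in $G_B$. Setting up the terminal blocks contributes $\sum|C|^2\le\theta N$ through Proposition 5.2(b). By Propositions 4.4, 5.1 and 5.2, the total cost is
$$O\Big(hN+\sum_C s(C)H_C+\sum_{B\text{ inner}}s(B)\Delta_B+\sum_{B\text{ inner}}\frac{s(B)}{\theta}\phi_B\Big).$$

By the breadth-first construction, the top of a child of $B$ is at distance at least $H_B/2$ from the top of $B$. So the values $H_B$ along the path from $\rho$ to $v$ sum to at most $2d(\rho,v)+\theta$.

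If $B$ has at least $J$ ancestor blocks, $\Delta_B$ is at most twice the sum of $H$ over $B$ and the nearest $J$ of them. Otherwise we use $\Delta_B\le h+\theta$. This bounds the first two sums.

For the last sum, fix a window $Q$ with $\lambda(Q)>0$, so that $b(Q)<h$. Let $S_Q$ be the sum of $s(B)$ over the blocks for which $Q$ occurs in $\phi_B$. The window contributes $S_Q\min\{1,\mu(Q)/\theta\}\lambda(Q)$. This is $O(\mu(Q)\lambda(Q))$ whenever $S_Q=O(\mu(Q)+h)$.

- Suppose that $Q$ meets $Y$. Only blocks with fewer than $J$ ancestors are involved, so $S_Q\le JN$. If $Q$ also meets $A\setminus\{\rho\}$, then $\mu(Q)\ge N/10-2h\ge N/20$, as required. Otherwise $Q$ lies in a fixed tree with $h+1$ vertices. There are at most three such windows, and they contribute $O(N\log h)$.
- Suppose that $Q\subseteq A$. All of $Y$ hangs from the highest vertex of $Q$, which is therefore an end. Let $v$ be the next vertex, and $s$ the size of its subtree. Counting the vertices hanging from each end gives $s\le2h+10\mu(Q)$. The path $Q$ descends through more than three blocks. Hence every involved block lies below $v$, at most $J$ generations below the block of $v$. Thus $S_Q\le Js=O(\mu(Q)+h)$. ∎

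### 5.3 The general case

**Proposition 5.4.** *Let $T'$ be any subtree with $N$ vertices that contains all holes. Its pebbles can be brought to prescribed vertices of $T'$, with all others back in place, in $O(\Sigma(T')+hN+\Phi)$ moves.*

*Proof.* An unlabeled motion in $T'$ costs at most $2\Sigma(T')$, so it suffices to sort. If $T'$ has at most $\max\{2,\varepsilon h\}$ pebbles, use Proposition 4.4. Otherwise, let $o'$ be its centroid.

If $h<18/\varepsilon$, gather the holes around $o'$. By Proposition 4.5 with $q=2$, the pebbles on $u$ and $v$ can be exchanged with $O(d(o',u)+d(o',v))$ moves. Two involutions cost $O(\Sigma(T'))$.

If $h\ge18/\varepsilon$ and $N\le100h$, apply Proposition 4.5 to a tour of $T'$, with the largest admissible $q$. Any $q/2$ pebbles are then sorted with $O(h^2+\Phi)$ moves. Every permutation is a product of at most $N$ transpositions, and hence of $O(1)$ such sorts.

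In the remaining case, divide the branches at $o'$ into two groups of at least $N/10$ vertices each. For $i=1,2$, let $\rho_i$ be a deepest vertex, possibly $o'$, with at least $N/10$ proper descendants in group $i$. Collect its child subtrees in that group until they form a set $Y_i$ of at least $N/10$ vertices. Then $|Y_i|\le N/4$. Also $d(o',\rho_i)\le10\Sigma(T')/N$, so the distances from $\rho_i$ sum to at most $11\Sigma(T')$.

With the holes in $Y_i$, Proposition 5.3 sorts the set $S_i$ of pebbles outside $Y_i$. Pass between the two placements of the holes by an unlabeled motion in the smallest subtree containing both. The pebbles initially in $Y_1$ do not move, so $S_1\cup S_2$ contains all pebbles. Each $S_i$ misses at most $N/4$ of at least $0.99N$ pebbles, and overlapping sorts complete the proof. ∎

**Theorem 5.5.** *If $T$ is not a path and $h\ge c$, every PMT instance has a solution of length $O(W+\Phi)$, which can be computed in polynomial time.*

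*Proof.* An unlabeled motion costs at most $2W$, so it suffices to sort. Number the vertices in breadth-first order from $o$.

**Case A: $k\le\varepsilon h$.** If $D\ge k$, the last $\lceil k/4\rceil$ vertices of a longest path from $o$ show that $W\ge kD/16$. We apply Proposition 4.4 with $U=T$. If $D<k$, the first $7k$ vertices form a tree with excess at least $6k$ and radius at most $W/k$. We apply Proposition 3.2 to it.

**Case B: $k>\varepsilon h$.** Here $\Sigma:=\Sigma(T)\le nW/k=O(W)$. Let $\delta$ be the least power of two with $\delta\ge3\Sigma/k$, so that $n\delta=O(W)$. If $h\le4\delta$, Proposition 5.4 gives the result.

Otherwise, put the holes on the first $h$ vertices, and let $X=\{v:d(o,v)<\delta\}$. At most $k/3$ vertices lie outside $X$. Whenever $X$ has at least $4\delta$ holes, its pebbles can be sorted with $O(n\delta)$ moves. To see this, regard $X$ as the whole tree, keep $4\delta$ holes, and fill the rest with dummies. There is then no window, and Proposition 5.4 applies.

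It remains to bring all pebbles that start outside $X$ into $X$ at once, keeping $4\delta$ holes there. The sets of pebbles in $X$ before and after will cover all pebbles, and each will miss at most $k/3$. Overlapping sorts then finish the proof.

Let $r^*$ be the largest power of two with $4r^*\le h$. Let $N_r$ count the vertices of depth at least $r$. For $r=\delta,2\delta,\dots,r^*$, define $V_r$ and $h_r$ as follows.

- If $r<r^*$, then $V_r$ consists of the vertices of depth in $[r,2r)$, and $h_r=4r$.
- If $r=r^*$, then $V_r$ consists of the vertices of depth at least $r$, and $h_r=h$.

Let $T_r$ be the union of the paths from $o$ to $V_r$ and the first $h_r+N_r$ vertices. The latter all lie in $X$.

Process the nonempty sets $V_r$ by decreasing $r$. Exchange the pebbles of $V_r$ with the occupants, pebbles or holes, of vertices numbered in $(h_r,h_r+N_r]$. Avoid the at most $N_r-|V_r|$ pebbles brought in earlier, and leave everything else fixed. The first $h_r$ vertices stay empty.

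For $r=r^*$, this is done by Proposition 5.4 in $T$. For $r<r^*$, we regard $T_r$ as the whole tree with $4r$ holes, and again there is no window.

In the union of the paths to $V_r$, the level sizes do not decrease up to depth $r$. So this union has at most $2N_{r/2}$ vertices. Also $h_r<8r\le16N_{r/2}$, and therefore $|T_r|=O(N_{r/2})$. We have $\Sigma(T_r)\le2r|T_r|$ for $r<r^*$, and $\Sigma(T_{r^*})\le\Sigma$. The total cost is
$$O\Big(\Sigma+\Phi+\sum_r rN_{r/2}\Big)=O(W+\Phi).$$

All choices above are made by tree traversals, counting and sorting, and all recursions have polynomial size. The plan is therefore computed in polynomial time. ∎

## 6 Lower bound

At each vertex of degree at least two, pair the edges leading to its two largest branches, with fixed tie-breaking. This partitions the edges into paths, which we call *lines*. Call a window *active* if $\lambda(Q)>0$. An active window has $b(Q)<\mu(Q)$, so it lies on a line.

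Orient each line from left to right. The *rank* of a move along one of its edges is the number of other pebbles to the left of that edge. Number the windows of the line consecutively as $Q_x$. Write $a_x$, $a'_x$ and $b_x$ for the numbers of vertices hanging from the left end, the right end and the interior of $Q_x$. Then $a_x$ is strictly increasing and $a'_x$ is strictly decreasing.

For $x<y$, the *stretch* $[x,y]$ is the path $Q_x\cup\dots\cup Q_y$. It *counts* the moves along its edges whose rank lies strictly between $a_x$ and $a_x+y-x$. Since $a_x+y-x\le a_y$, stretches of a line whose index intervals have disjoint interiors count different moves.

Below, the initial and final configurations are independent and uniformly random, and the plan is a shortest one.

**Proposition 6.1.** *For a stretch $[x,y]$, let $\ell=y-x$, $a=a_x\ge1$ and $a'=a'_y\ge1$. Let $b$ vertices hang from its interior. The expected number of counted moves is at least*
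$$\frac{aa'}{k}\cdot\frac{\ell}{9}\cdot\ln\frac{\ell}{100b}.$$

*Proof.* We have $b\ge1$ and $k=a+a'+b+\ell$, and we may assume $\ell>100b$. Place the stretch on consecutive integers, and project each vertex of $T$ to the nearest vertex of the stretch. Order the pebbles by projection, breaking ties by a fixed order of the vertices. Let $Z$ count the pebbles that start among the first $a$ and finish among the last $a'$. Then $\mathbb EZ=aa'/k$.

*Growing cells.* At time $t=0$, each interior point from which $w\ge1$ vertices hang is a *cell* of mass $w$. Both ends of a cell of mass $w$ move outwards at speed $w$. Cells that touch merge, and their masses add. A cell of mass $w$ thus has length $2wt$.

Fix $t\in[1,\ell/(100b)]$ such that no cell has an integer end. This excludes only finitely many times. Put two vertices in the same *class* if their projections coincide or lie in one cell. The first class has at most $a+\ell/25$ vertices, and the last at most $a'+\ell/25$. Any other class either is a single vertex, or comes from a cell of mass $w$ and has at most $3wt+1\le\ell/25$ vertices.

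*A potential.* The *level* of a pebble is the number of pebbles in earlier classes. Its *value* is the point of $[a+\ell/3,\,a+2\ell/3]$ nearest to its level. The first $a$ pebbles have minimum value, and the last $a'$ have maximum value. Hence the values change by at least $Z\ell/3$ in total during the plan.

Moves inside a class change no level. Consider a move of rank $\kappa$ from a class $C$ to the next class $C'$; the reverse move has the opposite effect. The level of the moving pebble rises to $\kappa$, by at most $|C|-1$. The levels of at most $|C'|-1$ other pebbles fall from $\kappa+1$ to $\kappa$. No other level changes.

If $C$ is the first class or $C'$ is the last, the size bounds show that no value changes. Otherwise, a value can change only if $a<\kappa<a+\ell$, in which case the move is counted.

Let $\nu(z)$ be the number of counted moves along the edge containing the point $z$, and let $\nu(z)=0$ outside the stretch. We have shown that
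$$\frac{Z\ell}{3}\le\sum_{\text{cells }[z,z']}3wt\,\big(\nu(z)+\nu(z')\big).$$
The right side is $3t$ times the derivative in $t$ of the integral of $\nu$ over the union of the cells. That integral never exceeds the number of counted moves. Dividing by $3t$, integrating, and taking expectations proves the claim. ∎

**Theorem 6.2.** *If $T$ is not a path, $k\ge1$ and $h\ge c$, then*
$$\mathrm{OPT}(T,k)=\Theta(W+\Phi).$$

*Proof.* Theorem 5.5 gives the upper bound. For the term $W$, start on the $k$ vertices farthest from $o$, and choose the targets at random. Each pebble must visit $o$ with probability at least $1/2$. So $\mathrm{OPT}(T,k)\ge W/2$.

For $\Phi$, fix a line and a power of two $M$. The indices with $M\le\mu(Q_x)<2M$ form at most two intervals. Cut each into consecutive pieces of $g=\lceil\min\{M,h\}/4\rceil$ indices, the last possibly shorter. The active windows of a piece, if there are any, form a *group*.

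Let $x<y$ belong to one group. The interiors of $Q_x$ and $Q_y$ cover the interior of $[x,y]$. So every stretch inside $[x,y]$ has $b\le b_x+b_y<4M$, $\ell<M$ and $a,a'\ge M$. In particular, $aa'/k\ge M/7$.

Let $x^*$ minimize $b_x$ in the group. For $r=2,4,8,\dots$, consider the members of the group in $[x^*+r,x^*+2r)$. If there are any, let $y$ minimize $b_y$ among them. Their contribution to $\Phi$ is at most
$$2Mr\log\frac{8g}{b_y}\le2Mr\log^+\frac{r}{400b_y}+2Mr\log\frac{3200g}{r}.$$

The stretch $[x^*+r/2,x^*+r]$ has $b\le2b_y$. By Proposition 6.1, its expected number of counted moves is at least a constant times the first term. The second terms sum to $O(Mg)$ over $r<g$.

The same argument applies to the left of $x^*$, and the windows with $|x-x^*|\le1$ contribute $O(Mg)$. No move is counted twice. Therefore
$$\Phi=O\Big(\mathrm{OPT}(T,k)+\sum_{\text{groups}}Mg\Big).$$

Let $\chi(e)$ be the expected number of pebbles whose start and target are separated by the edge $e$. If the smaller side of $e$ has $n_e$ vertices, then $\chi(e)\ge kn_e/n$.

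Choose one window in each group. At least $h/3$ of its edges have $n_e\ge M+h/4$. Since $k\ge M$, these edges have $\chi(e)\ge M/4$. Spread the amount $Mg$ evenly over them. For each $M$, an edge receives at most $3Mg/h$ from each of $O(h/g)$ groups. Summing over the powers of two $M\le4\chi(e)$ gives
$$\sum_{\text{groups}}Mg=O\Big(\sum_e\chi(e)\Big)=O(W), \tag{6}$$
because the start-to-target distances sum to at most $2W$. Together with $W\le2\,\mathrm{OPT}(T,k)$, this proves the theorem. ∎

## 7 Comparison with previous bounds

**Proposition 7.1.** *Under the assumptions of Theorem 6.2,*
$$\mathrm{OPT}(T,k)=O\big(W+\min\{W,k^2\}\log\min\{k,c\}\big).$$
*Since $W\le kD$, this implies both (1) and the bound $O(kD\log c)$.*

*Proof.* Any $c$ consecutive interior vertices of a window include a junction. So an active window has
$$b(Q)\ge\max\{1,\lfloor(h-2)/c\rfloor\}\ge h/(3c),$$
and hence $\lambda(Q)\le\log\min\{k,3c\}$.

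By (6), the values $\mu(Q)$ of the active windows sum to $O(W)$. They also sum to $O(k^2)$, because $\mu(Q)\le k$ and there are $O(k)$ active windows. Indeed, the lines contain at most $n$ windows in total, which suffices if $k\ge n/3$. If $k<n/3$, any two windows share an edge. The active ones then lie on a single line, which has at most $k+1$ windows. ∎

**A polynomial improvement.** Join $\ell\ge4$ paths of length $\ell$ at a common end, and take $h=c=\ell+1$. Every window has $\mu(Q)=0$ or $b(Q)\ge h$. So $\Phi=0$ and $\mathrm{OPT}(T,k)=\Theta(n^{3/2})$. On this tree, the bound of Ardizzoni and coauthors is $O(n^{5/2})$, and (1) is $O(n^2)$.

**The conjecture of Nakamigawa and Sakuma.** Attach one leaf to the middle of a path with $2\ell+1$ vertices, and take $k=\ell$. Then $h=\ell+2>c$. The path contains $\ell$ windows, with $b_x=1$ and $\mu(Q_x)=\min\{x-1,\ell-x\}$. Hence $\Phi=\Omega(n^2\log n)$. By Theorem 6.2 and Proposition 7.1, $\mathrm{OPT}(T,k)=\Theta(n^2\log n)$.

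## 8 Conclusion

For every tree other than a path, and every number of pebbles with $n-k\ge c$, the worst-case length of a shortest PMT solution is $\Theta(W+\Phi)$, and a polynomial-time procedure attains this order. The guarantee concerns the worst instance on each tree, so it is not an approximation ratio for individual instances. The constants are large, and we have not implemented the procedure. Reducing them, and extending the formula to trees with trans-shipment vertices, are natural next steps.
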